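\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\Lc{\mathcal{L}}
\def\Jc{\mathcal{J}}
\def\Fc{\mathcal{F}}
\def\Oc{\mathcal{O}}
\def\Tr{\mathrm{Tr}}
\def\NT{\mathrm{NT}}

\begin{document}

\title{Small Fixed Transaction Costs in L\'evy Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor with constant relative risk aversion pays a small fixed fee $\lambda$ for each rebalancing of several risky assets, whose prices are exponential L\'evy processes with finite means. We determine the leading-order welfare loss and almost optimal policies. We assume that the Merton problem has a nondegenerate interior solution and exclude one compound Poisson case, but impose no regularity or scaling on the jump measure. If the portfolio weights resemble a symmetric $\alpha$-stable process over short times, the loss has order $\lambda^{2/(2+\alpha)}$ and the asymptotic no-trade region is an explicit ellipsoid, for every spectral measure. We also obtain closed forms for skewed stable limits that are confined to a line.
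\end{abstract}

\section{Introduction}

A fixed fee per trade forces investors to choose when to rebalance. This is an impulse control problem whose value function is not concave and whose dimension cannot be reduced by scaling. Most of what is known about it therefore comes from the limit of small fees.

For continuous prices this limit is well understood. After formal results of Atkinson and Wilmott \cite{AW}, Korn \cite{Korn}, and Lo, Mamaysky, and Wang \cite{LMW}, it was analyzed rigorously by Altarovici, Muhle-Karbe, and Soner \cite{AMS} in the multi-asset Black--Scholes model. There, a fee $\lambda$ causes a welfare loss of order $\lambda^{1/2}$. The no-trade region is an ellipsoid of width $\lambda^{1/4}$, determined by a Riccati equation, and each trade restores the Merton portfolio. Related results cover additional proportional costs \cite{ARS}, continuous It\^o dynamics \cite{CRT,Feo}, and the discretization of hedging strategies \cite{Fuk,GL}.

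All of these results rest on the local resemblance of the portfolio weights to a Brownian motion. With jumps, the dynamic programming equation has been studied for proportional costs \cite{DKL}, but much less is known about small fixed fees. The closest work is that of Rosenbaum and Tankov \cite{RT}. They discretize a scalar strategy whose small jumps are stable of index $\alpha\in(1,2)$, and optimize a quadratic criterion among hitting-time rules that return to the target. Their barriers are explicit for symmetric small jumps, and their rate corresponds to a loss of order $\lambda^{2/(2+\alpha)}$. This leaves open the case of several assets, optimality among all policies, and jump measures without a scaling limit.

The present study solves the consumption problem of \cite{AMS} at the leading order for exponential L\'evy prices with finite means. As in \cite{AMS}, the frictionless problem must have a finite value and a nondegenerate solution. We also require this solution to be interior to the solvency constraints, and we exclude the case in which the Merton weights are disturbed only by finitely many jumps per unit of time (Assumption \ref{as}).

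Our first result needs nothing further. The loss is asymptotically equivalent to the value of an ergodic tracking problem, averaged along the frictionless wealth process. Its order can be read off from the characteristic exponent of the returns. In particular, it has the square-root order if and only if there is a Brownian component. The almost optimal policies are specified for all times. They do not switch to an unknown optimizer at low wealth, as the policy in \cite{AMS} does.

Our second result is that the ellipsoid does not depend on Gaussian noise. Suppose that the weights have a symmetric $\alpha$-stable limit over short times. Such a law depends on an arbitrary measure on the sphere, and no linear change of variables makes it rotation invariant in general. The no-trade region is nevertheless an ellipsoid, given by a fractional version of the Riccati equation. Moreover, \emph{every} policy that is optimal at the leading order must follow the ellipsoid rule, apart from a vanishing amount of time and a negligible number of trades.

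Symmetry cannot be dropped. We also solve the problem when the limit is any strictly stable process on a line. This covers all strictly stable limits for one risky asset, and finite-variation models with nonzero effective drift for any number of assets. With skewness, the region is egg-shaped and the trades end away from the Merton portfolio. For skewed limits that are not confined to a line, our general result applies but we have no closed form.

The explicit solutions use ideas from nonlocal analysis. Dyda \cite{Dyda} computed the fractional Laplacian of $(1-|\xi|^2)_+^p$ by restriction to lines, a device also used for general stable operators in \cite{RS}; see \cite{AJS} for ellipsoids. Kitano \cite{Kit} recently found ellipsoidal positivity sets in the obstacle problem with quadratic forcing for the rotation-invariant fractional Laplacian. Proposition \ref{p.ell} below treats arbitrary spectral measures, including singular and degenerate ones. Ellipsoids also minimize certain anisotropic Riesz energies \cite{FMMRSV}. Our convergence proof is probabilistic and does not use viscosity solutions. It combines Pruitt's exit time bounds \cite{Pru} with the known reduction of ergodic impulse control to optimal stopping (see, e.g., \cite{CS}), and keeps all estimates uniform in the scale.

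Section 2 contains the model, the results, and a discussion. Section 3 introduces and solves the corrector equation. Section 4 proves convergence, using two frictionless estimates from Appendix \ref{app}.

We write $\1=(1,\ldots,1)^\top$, $|\xi|_M^2=\xi^\top M\xi$, and $B(s)$ for the open ball of radius $s$ around zero. Constants $C$ may change from line to line and depend on the market and preference parameters; other dependencies are indicated. The symbol $\asymp$ means that a ratio is bounded above and away from zero.

\section{Model and Main Results}

\subsection{Market, Policies, and Wealth Dynamics}

There is a safe asset $S^0_t=e^{rt}$, $r>0$, and there are $d$ risky assets with
$$\frac{dS^i_t}{S^i_{t-}}=\mu^i dt+(\sigma dW_t)^i+\int u^i\,\widetilde N(dt,du).$$
Here $W$ is a Brownian motion and $\widetilde N$ is a compensated Poisson random measure, relative to a filtration $(\Fc_t)$ satisfying the usual conditions. The L\'evy measure $\nu$ lives on $(-1,\infty)^d$ and satisfies $\int |u|^2\wedge|u|\,\nu(du)<\infty$. The matrix $\sigma$ may be singular or zero.

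A policy consists of a progressively measurable, locally integrable consumption rate $c\ge0$, stopping times $\tau_n\uparrow\infty$ that increase strictly while finite, and $\Fc_{\tau_n}$-measurable transfers $m_n\in\R^d$. Between trades, the safe and risky positions follow
$$dX_t=(rX_t-c_t)dt,\qquad dY^i_t=Y^i_{t-}\,dS^i_t/S^i_{t-},\qquad (X_{0-},Y_{0-})=(x,y).$$
At $\tau_n$, after any price jump at that time, $(X,Y)$ is replaced by $(X-m_n\cdot\1-\lambda,\,Y+m_n)$. We write $Z=X+Y\cdot\1$ for wealth, $\pi=Y/Z$ for the risky weights, and $z=x+y\cdot\1$. All processes are right-continuous, so wealth immediately before a trade at $\tau$ is $Z_\tau+\lambda$. As in \cite{AMS}, a policy is \emph{admissible} if at all times either $Z\geq\lambda$ or all positions are nonnegative.

\subsection{Preferences}

Let $\beta,\gamma>0$, and let $U(c)=c^{1-\gamma}/(1-\gamma)$ for $\gamma\ne1$ and $U(c)=\log c$ for $\gamma=1$. Set $U(0)=U(0+)$ and $U=-\infty$ on $(-\infty,0)$. The value function $v^\lambda(x,y)$ is the supremum, over admissible policies, of
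$$J=\E\int_0^\infty e^{-\beta t}U(c_t)\,dt .$$

\subsection{Main Results}

Without fees, the investor holds weights $\pi_m$ that maximize the concave function
$$g(\pi)=\pi\cdot(\mu-r\1)-\frac\gamma2|\sigma^\top\pi|^2+\int\big(U(1+\pi\cdot u)-U(1)-\pi\cdot u\big)\nu(du),$$
and consumes the fraction $c_m=\big(\beta-(1-\gamma)(r+g(\pi_m))\big)/\gamma$ of her wealth. If she stops trading, her weights move away from $\pi_m$, to first order, like the L\'evy process
\begin{equation}\label{e.L}
L_t=A\Lambda_t+c_m\pi_m t,\qquad A=\mathrm{diag}[\pi_m]-\pi_m\pi_m^\top,\qquad \Lambda^i_t=\log(S^i_t/S^i_0)-rt.
\end{equation}
The following conditions are in force throughout.

\begin{assumption}\label{as}
(i) The function $g$ has a maximizer $\pi_m$ in the interior of $\{g>-\infty\}$, and $\Sigma=-D^2g(\pi_m)$ is positive definite.
(ii) The weights $\pi_m^1,\ldots,\pi_m^d$ and $\pi_m^0=1-\pi_m\cdot\1$ are nonzero.
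(iii) $c_m>0$.
(iv) $L$ is not a compound Poisson process.
\end{assumption}

Condition (ii) says that $A$ is invertible. Condition (iv) fails only if $\sigma=0$, the measure $\nu$ is finite, and the drift of $L$ cancels exactly. For $\nu=0$, Assumption \ref{as} follows from the assumptions of \cite{AMS}.

Let $Z^m$ be the frictionless optimal wealth with $Z^m_0=z$, and let $v(z)=\E\int_0^\infty e^{-\beta t}U(c_mZ^m_t)dt$ be the frictionless value. Then $v'(z)=v_0z^{-\gamma}$ with $v_0=c_m^{-\gamma}$. For $b\le1$, define $\rho(b)$ by $\E[e^{-\beta t}(Z^m_t)^b]=z^be^{-\rho(b)t}$; it is given explicitly in \eqref{e.rho}. Write $\E e^{i\zeta\cdot L_t}=e^{-t\psi(\zeta)}$, and set
$$f(\xi)=\tfrac12\xi^\top\Sigma\xi,\qquad \Psi(s)=\sup_{|\zeta|\le1/s}|\psi(\zeta)|.$$
For a relative fee $k>0$, the least average cost of a rebalancing cycle is
\begin{equation}\label{e.a}
a(k)=\inf_{\xi,\tau}\frac{k+\E\int_0^\tau f(\xi+L_t)\,dt}{\E\tau},
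\end{equation}
where $\xi\in\R^d$ and $\tau$ is a stopping time of $L$ with $0<\E\tau<\infty$.

\begin{theorem}[Expansion of the Value Function]\label{t.main}
Under Assumption \ref{as}, as $\lambda/z\to0$ and uniformly in the initial allocation,
$$v^\lambda(x,y)=v(z)-(1+o(1))\,\ell^\lambda(z),\qquad \ell^\lambda(z)=v_0\,\E\int_0^\infty e^{-\beta t}(Z^m_t)^{1-\gamma}\,a(\lambda/Z^m_t)\,dt .$$
Moreover, $\ell^\lambda(z)\asymp z^{1-\gamma}s^2$, where $s$ is the unique solution of $s^2=(\lambda/z)\Psi(s)$. For fixed $z$, the loss is always $O(\lambda^{1/2})$, and it is $o(\lambda^{1/2})$ if and only if $\sigma=0$.
\end{theorem}

A \emph{rule} assigns to each small $k>0$, in a Borel way, an open set $\NT_k\subset\R^d$ and a point $\hat\pi_k\in\NT_k$. Together with a threshold $k_0$, it defines the following policy. The first trade takes place at time zero. At every trade, let $k=\lambda/Z$, where $Z$ is wealth after the fee.
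\begin{itemize}
\item If $k\le k_0$, move the weights to $\hat\pi_k$ and consume at rate $c_mZ_t$. Trade again when the weights leave $\NT_k$, or after one unit of time if that comes first.
\item If $k>k_0$, put all wealth in the safe asset and consume the interest forever.
\end{itemize}

\begin{theorem}[Almost Optimal Policies]\label{t.policy}
Under Assumption \ref{as}, for each $\delta>0$ there are a rule and a threshold whose policy, for fixed $z$ and small $\lambda$, is admissible and satisfies $J\ge v(z)-(1+\delta+o(1))\ell^\lambda(z)$. The rule is built from the optimal stopping problem \eqref{e.h}.
\end{theorem}

We call a rule \emph{optimal at the leading order} if this conclusion holds with $\delta=0$ for every sufficiently small threshold. For explicit formulas, suppose that $t^{-1/\alpha}L_t$ has a nonzero limit in law as $t\to0$, for some $\alpha\in(0,2]$. Equivalently,
\begin{equation}\label{e.scal}
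s^\alpha\psi(\zeta/s)\to\psi_0(\zeta)\not\equiv0\quad\text{locally uniformly as }s\to0 .
\end{equation}
The limit is strictly $\alpha$-stable. It is symmetric exactly when
\begin{equation}\label{e.sym}
\psi_0(\zeta)=\int|\zeta\cdot e|^\alpha\,\Theta(de)
\end{equation}
for a finite nonzero measure $\Theta$ on the unit sphere. Put $\vartheta=2/(2+\alpha)$.

\begin{theorem}[Symmetric Limits]\label{t.ell}
Suppose Assumption \ref{as}, \eqref{e.scal}, and \eqref{e.sym} hold, and fix $z>0$.

\emph{(i)} There is a unique positive definite matrix $M$ with
\begin{equation}\label{e.ric}
(2+\alpha)\Gamma(1+\alpha)\int|e|_M^\alpha\Big(M+\alpha\frac{Mee^\top M}{|e|_M^2}\Big)\Theta(de)=\Sigma .
\end{equation}
With $a_0=\Tr(\Sigma M^{-1})/(2d+2\alpha)$, we have
\begin{equation}\label{e.exp}
v^\lambda(x,y)=v(z)-\frac{a_0v_0}{\rho(1-\gamma-\vartheta)}\,z^{1-\gamma-\vartheta}\lambda^{\vartheta}+o(\lambda^\vartheta).
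\end{equation}

\emph{(ii)} The rule $\NT_k=\{\pi:|\pi-\pi_m|_M<k^{\vartheta/2}\}$, $\hat\pi_k=\pi_m$, is optimal at the leading order.

\emph{(iii)} Conversely, consider any admissible policies with $J=v^\lambda(x,y)+o(\lambda^\vartheta)$, and put $\Delta=(Z/\lambda)^{\vartheta/2}|\pi-\pi_m|_M$. For all $T,\kappa>0$, the following two quantities tend to zero in probability: the time in $[0,T]$ during which $\Delta>1+\kappa$; and $\lambda^{1-\vartheta}$ times the number of trades in $[0,T]$ that start at $\Delta<1-\kappa$ or end at $\Delta>\kappa$.
\end{theorem}

The factor $\lambda^{1-\vartheta}$ in (iii) is the order of the mean time between two trades of the ellipsoid rule.

Up to scale, the strictly stable laws on $\R$ have the exponents
$$\psi_{p,q}(\zeta)=|\zeta|^\alpha e^{i\pi(q-p)\,\mathrm{sgn}(\zeta)/2},\qquad (p,q)\in[1,2]^2,\quad \alpha=p+q-2>0 .$$
This is the usual parametrization \cite[Chapter 1]{KP}, with positivity parameter $(p-1)/\alpha$.

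\begin{theorem}[Skewed Limits on a Line]\label{t.line}
Suppose Assumption \ref{as} and \eqref{e.scal} hold with $\psi_0(\zeta)=\psi_{p,q}(\zeta\cdot e)$ for some vector $e\neq0$; for $d=1$, every limit in \eqref{e.scal} has this form. Then \eqref{e.exp} holds with
$$a_0=\frac{pq}{1+\alpha}f(e)w_0^2,\qquad w_0=\Big(\frac{\Gamma(3+\alpha)}{2f(e)p^pq^q}\Big)^{1/(2+\alpha)} .$$
Write $\xi=se+\xi_\perp$ with $e^\top\Sigma\xi_\perp=0$, and set
$$w(\xi_\perp)=w_0\big(1-f(\xi_\perp)/a_0\big)_+^{1/2},\qquad \Jc=\{\xi:-p\,w(\xi_\perp)<s<q\,w(\xi_\perp)\}.$$
The rule $\NT_k=\pi_m+k^{\vartheta/2}\Jc$, $\hat\pi_k=\pi_m+k^{\vartheta/2}(q-p)w_0e$, is optimal at the leading order.
\end{theorem}

\subsection{Interpretations and Implications}

\subsubsection*{Jump Diffusions}
If $\sigma\ne0$, then \eqref{e.scal} and \eqref{e.sym} hold for every $\nu$, with $\alpha=2$ and $\psi_0(\zeta)=\frac12\zeta^\top V\zeta$, where $V=A\sigma\sigma^\top A$. Equation \eqref{e.ric} becomes $4M\,\Tr(VM)+8MVM=\Sigma$, the Riccati equation of \cite{AW,AMS}. Here $V$ may be singular. Jumps enter this equation only through $\pi_m$ and
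$$\Sigma=\gamma\Big(\sigma\sigma^\top+\int uu^\top(1+\pi_m\cdot u)^{-1-\gamma}\nu(du)\Big).$$
For continuous prices, the sensitivity of a strategy to fees is measured by its quadratic variation, through the ``portfolio gamma'' of \cite{AMS}. With jumps, only the continuous part of the strategy's quadratic variation counts at order $\lambda^{1/2}$. Replacing a pure-jump model by a diffusion therefore overstates the loss by a factor that is unbounded as $\lambda\to0$.

\subsubsection*{Pure Jumps}
Theorem \ref{t.ell} applies, for instance, if log-prices are linear combinations of independent CGMY processes of index $\alpha\in(1,2)$. The relative certainty equivalent loss is then asymptotically $a_0(\lambda/z)^\vartheta/\rho(1-\gamma-\vartheta)$. It decays faster in wealth than for a diffusion. In this example $\Theta$ is atomic and the factors never jump together, yet the region has no corners. If $\Sigma$ is the identity and $\psi_0(\zeta)=\sum_i|\zeta^i|^\alpha$, it is the Euclidean ball of radius $\big((d+\alpha)(2+\alpha)\Gamma(1+\alpha)k\big)^{1/(2+\alpha)}$.

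\subsubsection*{Finite Variation}
Suppose $L$ has finite variation and drift $e\neq0$, as is typical for variance gamma returns. Then Theorem \ref{t.line} applies with $(p,q)=(2,1)$. The loss has order $\lambda^{2/3}$, with $a_0=(9e^\top\Sigma e/32)^{1/3}$. Each trade overshoots the Merton portfolio against the drift, as in an inventory policy.

\section{Derivation of the Solution}

\subsection{The Frictionless Problem}

By Assumption \ref{as}(i), $1+\pi\cdot u\ge0$ holds $\nu$-a.e.\ for each $\pi$ near $\pi_m$. Varying one coordinate of $\pi$ at a time gives $|u|\le C(1+\pi_m\cdot u)$. Hence, for $\pi$ in a smaller neighborhood,
\begin{equation}\label{e.jump}
C^{-1}(1+|u|)\le1+\pi\cdot u\le C(1+|u|)\qquad\nu\text{-a.e.}
\end{equation}
Thus $g$ is $C^2$ near $\pi_m$ and $\nabla g(\pi_m)=0$. Likewise,
\begin{equation}\label{e.rho}
\begin{split}
\rho(b,\pi)={}&\beta-b\big(r-c_m+\pi\cdot(\mu-r\1)\big)-\tfrac12b(b-1)|\sigma^\top\pi|^2\\
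&-\int\big((1+\pi\cdot u)^b-1-b\pi\cdot u\big)\nu(du)
\end{split}
\end{equation}
is continuous for $b\le1$ and $\pi$ near $\pi_m$, and $\rho(b)=\rho(b,\pi_m)$ is concave. Substitution gives $\rho(1-\gamma)=c_m$ and $\rho(-\gamma)=r+\pi_m\cdot\nabla g(\pi_m)=r$. We can therefore fix
$$b_-<-\gamma,\qquad 1-\gamma<b_+\le1,\qquad\text{with }\rho>0\text{ on }[b_-,b_+].$$

The frictionless value satisfies $\beta v(z)=U(c_mz)+v_0z^{1-\gamma}(r+g(\pi_m)-c_m)$. By It\^o's formula, the drift of $\int_0^te^{-\beta s}U(c_s)ds+e^{-\beta t}v(Z_t)$ between trades is thus
\begin{equation}\label{e.drift}
-e^{-\beta t}v_0Z_t^{1-\gamma}R_t,\qquad R_t=G(\pi_t)+H(c_t/Z_t),
\end{equation}
where $G=g(\pi_m)-g$ and $H(s)=s-c_m-c_m^\gamma(U(s)-U(c_m))$. Both functions are convex and nonnegative. Outside any neighborhood of $\pi_m$, $G$ is bounded away from zero, and $H(s)\ge C^{-1}\min\{|s-c_m|^2,|s-c_m|\}$.

\subsection{Scalings and the Corrector Equation}

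Let $\Oc$ be the open orthant of positions with the same signs as the $d+1$ Merton weights. Price jumps neither enter nor leave $\Oc$. On $\Oc$, define
$$\xi=A\Big(\log\frac{Y^i/\pi_m^i}{X/\pi_m^0}\Big)_{i=1}^d .$$
Near $\pi_m$, this is a smooth change of coordinates for the weights, with
\begin{equation}\label{e.chart}
\pi=\pi_m+\xi+O(|\xi|^2),\qquad G(\pi)=f(\xi)+o(|\xi|^2).
\end{equation}
Since $A\1=\pi_m^0\pi_m$, between trades we have
\begin{equation}\label{e.xi}
d\xi_t=dL_t+\upsilon_t\,dt,\qquad\upsilon_t=(\pi_m^0c_t/X_t-c_m)\pi_m,
\end{equation}
and $|\upsilon_t|\le C(|c_t/Z_t-c_m|+|\xi_t|)$ when $\xi_t$ is small.

The scalings can now be guessed as in \cite{JS,AMS}. A region of width $s$ causes a displacement cost of order $s^2$ and about $\Psi(s)$ trades per unit of time. The two costs balance when $s^2=k\Psi(s)$, which gives $s\asymp k^{1/(2+\alpha)}$ under \eqref{e.scal}. This heuristic is not used in the proofs, but it motivates the following definition.

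\begin{definition}[Corrector Equation]\label{d.cor}
Let $\Lc_0$ be the generator with exponent $\psi_0$. A \emph{corrector} is a triple $(h_0,a_0,\hat\xi)$, where $a_0>0$, $h_0$ is continuous with compact support, $0\le h_0\le h_0(\hat\xi)=1$, and, in the sense of distributions,
$$\Lc_0h_0\le f-a_0\ \text{ on }\R^d,\qquad \Lc_0h_0=f-a_0\ \text{ on }\Jc=\{h_0>0\}.$$
\end{definition}

For Brownian motion, $1-h_0$ corresponds to the first corrector of \cite{AMS}.

\subsection{Solution on a Line}

Let $\Lc_{p,q}$ be the generator with exponent $\psi_{p,q}$. Identities like the one inside the interval below are known \cite{Dyda,EHR}. We give a short proof that covers all parameters.

\begin{lemma}\label{l.one}
Let $\chi(s)=(q-s)_+^p(p+s)_+^q$, and let $\bar s$ be the point of $[-p,q]$ nearest to $s$. In the sense of distributions,
$$\Lc_{p,q}\chi(s)\le\frac{\Gamma(3+\alpha)}2\Big(\bar s^2-\frac{pq}{1+\alpha}\Big),$$
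with equality on $(-p,q)$.
\end{lemma}

\begin{proof}
Tested against a function in $C_c^\infty$, both sides are continuous in $(p,q)$. We may therefore assume $1<p,q<2$ and $\alpha\ne1$. Then
$$\Lc_{p,q}\chi(s)=\int\big(\chi(s+t)-\chi(s)-1_{\{\alpha>1\}}t\chi'(s)\big)n(t)\,dt,$$
where $n(t)=\pi^{-1}\Gamma(1+\alpha)|\sin\pi p|\,|t|^{-1-\alpha}$ for $t>0$, with $q$ in place of $p$ for $t<0$. Since $\min(p,q)>\max(1,\alpha)$, the function $\Lc_{p,q}\chi$ is continuous. Outside $[-p,q]$ it equals $\int\chi(t)n(t-s)dt$, which decreases with the distance from the interval. It thus suffices to prove the equality.

Fix $s\in(-p,q)$. With principal branches,
$$F(\zeta)=(\zeta-q)^p(\zeta+p)^q(\zeta-s)^{-1-\alpha}$$
extends holomorphically to $\mathbb C\setminus[-p,q]$, because the exponents sum to one. At infinity,
$$F(\zeta)=\zeta\exp\Big(\frac{(1+\alpha)s}{\zeta}+\frac{(1+\alpha)s^2-(2+\alpha)pq}{2\zeta^2}+O(\zeta^{-3})\Big).$$
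Reading off the coefficient of $1/\zeta$ gives
$$\frac{\Gamma(1+\alpha)}{2\pi i}\oint F\,d\zeta=\frac{\Gamma(3+\alpha)}{2}\Big(s^2-\frac{pq}{1+\alpha}\Big).$$
Collapse the contour onto the cut, except for a circle of radius $\delta$ around $s$. On the upper side of the cut, $F$ has argument $\pi p$ to the right of $s$ and $\pi(1-q)$ to its left. Hence the straight parts contribute
$$\int_{|t|>\delta}\chi(s+t)n(t)\,dt=\Lc_{p,q}\chi(s)+c_1\delta^{-\alpha}+c_2\delta^{1-\alpha}+o(1).$$
By Taylor expansion, the two half circles contribute $c_3\delta^{-\alpha}+c_4\delta^{1-\alpha}+o(1)$. The sum does not depend on $\delta$, and $\alpha\ne1$, so it equals $\Lc_{p,q}\chi(s)$.
\end{proof}

\begin{proposition}\label{p.line}
In the setting of Theorem \ref{t.line}, with $w=w(\xi_\perp)$, the function
$$h_0(\xi)=\frac{2f(e)}{\Gamma(3+\alpha)}(qw-s)_+^p(pw+s)_+^q$$
forms a corrector together with $a_0$ and $\hat\xi=(q-p)w_0e$. The set $\Jc$ is convex and contains zero.
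\end{proposition}

\begin{proof}
The operator $\Lc_0$ acts on the variable $s$ alone. On a line with $w>0$, Lemma \ref{l.one} and scaling give
$$\Lc_0h_0\le f(e)\Big(s^2-\frac{pq}{1+\alpha}w^2\Big)=f(\xi)-a_0,$$
with equality where $h_0>0$. On the other lines, $h_0=0$ and $f\ge a_0$. The maximum over a line is attained at $s=(q-p)w$ and equals $(w/w_0)^{2+\alpha}$. Finally, $w$ is concave on the convex set where it is positive.
\end{proof}

\subsection{Solution for Symmetric Limits}

\begin{proposition}\label{p.ell}
Under \eqref{e.sym}, equation \eqref{e.ric} has a unique positive definite solution $M$. The function $h_0(\xi)=(1-|\xi|_M^2)_+^{1+\alpha/2}$ satisfies
\begin{equation}\label{e.gap}
\Lc_0h_0\le f-a_0\max\{1,|\xi|_M^2\},
\end{equation}
with equality for $|\xi|_M<1$. In particular, $(h_0,a_0,0)$ is a corrector.
\end{proposition}

\begin{proof}
Put $C_\alpha=(1+\alpha/2)\Gamma(1+\alpha)$ and $I(M)=\int|e|_M^\alpha\Theta(de)$.

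\emph{Step 1: The matrix equation.} Multiplying \eqref{e.ric} by $M^{-1}$ and taking traces gives
\begin{equation}\label{e.norm}
\Tr(\Sigma M^{-1})=2C_\alpha(d+\alpha)I(M),
\end{equation}
so $a_0=C_\alpha I(M)$. On positive definite matrices, consider
$$E(M)=(d+\alpha)\log\Tr(\Sigma M^{-1})+2\log I(M)+\log\det M .$$
Its gradient is
$$-\frac{(d+\alpha)M^{-1}\Sigma M^{-1}}{\Tr(\Sigma M^{-1})}+\frac{\alpha}{I(M)}\int|e|_M^{\alpha-2}ee^\top\Theta(de)+M^{-1}.$$
Thus the solutions of \eqref{e.ric} are exactly the critical points of $E$ that satisfy \eqref{e.norm}. The function $E$ is constant along rays, and each ray contains exactly one matrix satisfying \eqref{e.norm}.

On the section $\Tr(\Sigma M^{-1})=1$ we have $M\ge\Sigma$, and hence $I(M)\ge I(\Sigma)>0$. The sublevel sets of $E$ on this section are therefore compact, and a minimizer exists.

Any two positive definite matrices are joined by a path $M_t=P^\top e^{tD}P$, $0\le t\le1$, with $P$ invertible and $D$ diagonal. Along it, $\log\det M_t$ is affine. The function $\log I(M_t)$ is convex, since sums and positive powers preserve log-convexity. Finally, $\log\Tr(\Sigma M_t^{-1})=\log\sum_i s_ie^{-tD_{ii}}$ with all $s_i>0$, which is strictly convex unless $D$ is scalar. Two critical points therefore lie on the same ray.

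\emph{Step 2: The inequality.} For $p=q=1+\alpha/2$ and $l>0$, Lemma \ref{l.one} and scaling yield
$$\Lc_{p,p}\big[(l-s^2)_+^{1+\alpha/2}\big]\le C_\alpha\big((1+\alpha)\min\{s^2,l\}-l\big)\le C_\alpha\big(\alpha s^2-(l-s^2)_+\big),$$
with equalities for $s^2<l$. The inequality between the outer terms is trivial for $l\le0$.

We have $\Lc_0=\int\Lc_e\,\Theta(de)$, where $\Lc_e$ acts as $\Lc_{p,p}$ on lines parallel to $e$. Along such a line, $s=e^\top M\xi/|e|_M$ moves at speed $|e|_M$, and $l=1-|\xi|_M^2+s^2$ is constant. By Fubini's theorem,
$$\Lc_eh_0\le C_\alpha|e|_M^\alpha\Big(\alpha\frac{(e^\top M\xi)^2}{|e|_M^2}-(1-|\xi|_M^2)_+\Big),$$
with equality in the ellipsoid. By \eqref{e.ric}, the $\Theta$-integral of the right-hand side is $f(\xi)-a_0|\xi|_M^2-a_0(1-|\xi|_M^2)_+$. This is \eqref{e.gap}.
\end{proof}

\section{Proofs}

We first construct smooth test functions for the ergodic problem, without assuming \eqref{e.scal}. We then use them to bound the loss from below and from above. Throughout, $\epsilon=\sqrt{a(k)}$. The problem is invariant under joint scaling of $(x,y,\lambda)$, so we fix $z$ and let $\lambda\to0$. The initial allocation may depend on $\lambda$.

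\subsection{The Ergodic Problem}

Let $\Lc$ be the generator of $L$, and let $T_s=\inf\{t:|L_t|>s\}$. Fix an even smooth probability density $\eta$, supported in $B(1)$, with $\eta(0)>0$. Set $\eta_s=s^{-d}\eta(\cdot/s)$, so that $0\le f*\eta_s-f\le Cs^2$.

The function $\Psi$ is positive, continuous, and nonincreasing. By Assumption \ref{as}(iv), $\psi$ is unbounded \cite[Chapter I]{Ber}, so $\Psi(0+)=\infty$. Since $\sqrt{|\psi|}$ is subadditive, we have $|\psi(\zeta/s)|\le(1+|\zeta|)^2\Psi(s)$. In particular, $\Psi(cs)\asymp\Psi(s)$ for each fixed $c>0$. For bounded $h$ with compact support, Fourier inversion now gives
\begin{equation}\label{e.four}
\|\Lc(h*\eta_s)\|_\infty\le Cs^{-d}\|h\|_{L^1}\Psi(s).
\end{equation}
We also need Pruitt's estimate \cite{Pru}, in the form
\begin{equation}\label{e.pru}
\E T_s\asymp1/\Psi(s).
\end{equation}
For the lower bound, apply Dynkin's formula to $\eta(\cdot/s)$, whose image under $\Lc$ is bounded by $C\Psi(s)$. For the upper bound, take $|\zeta|\le1/s$ in
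$$1-\E e^{i\zeta\cdot L_{T_s\wedge t}}=\psi(\zeta)\,\E\int_0^{T_s\wedge t}e^{i\zeta\cdot L_{t'}}dt',$$
and note that the integrand has real part at least $\cos1$.

For $a>0$, consider the stopping problem
\begin{equation}\label{e.h}
h(\xi)=\sup_{\E\tau<\infty}\E\int_0^\tau\big(a-f(\xi+L_t)\big)dt .
\end{equation}

\begin{lemma}\label{l.stop}
The following hold, with constants independent of $a$.

\emph{(i)} The function $h$ vanishes outside $B(C\sqrt a)$, has Lipschitz constant at most $C\sqrt a/\Psi(\sqrt a)$, and satisfies $\max h\asymp a/\Psi(\sqrt a)$.

\emph{(ii)} $\Lc(h*\eta_s)\le f*\eta_s-a$, with equality at every point whose closed $s$-ball lies in $\{h>0\}$.

\emph{(iii)} We have $a(k)>0$, and $\max h=k$ for $a=a(k)$.
\end{lemma}

\begin{proof}
We use the following observation twice. Let $h_1$ be a bounded Borel function with compact support, and let $h_2$ be continuous. Suppose that, for some $s'>0$ and all $\tau=t\wedge T_{s'}$,
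\begin{equation}\label{e.dpp}
h_1(\xi')\ge\E\Big[h_1(\xi'+L_\tau)+\int_0^\tau h_2(\xi'+L_{t'})dt'\Big]\quad\text{whenever }|\xi'-\xi|\le s .
\end{equation}
Average with $\eta_s$, apply Dynkin's formula, divide by $t$, and let $t\to0$. This gives $\Lc(h_1*\eta_s)(\xi)\le-(h_2*\eta_s)(\xi)$. Equality in \eqref{e.dpp} gives equality here.

(i) Let $t_s(\xi)$ be the mean exit time of $\xi+L$ from $B(2s)$. The strong Markov property and the observation give $\Lc(t_s*\eta_s)=-1$ on $B(s)$. Since $t_s\le\E T_{4s}$, estimates \eqref{e.four} and \eqref{e.pru} give $|\Lc(t_s*\eta_s)|\le C_0$ everywhere, with $C_0$ independent of $s$.

Choose $s=C\sqrt a$, with $C$ so large that $f\ge(1+C_0)a$ outside $B(s)$. Then $\phi=a\,t_s*\eta_s\ge0$ satisfies $\Lc\phi\le f-a$ on $\R^d$ and vanishes outside $B(3s)$. By Dynkin's formula,
$$h\le\phi\le Ca/\Psi(\sqrt a).$$
The same formula shows that nothing is gained by continuing after $\xi+L$ leaves $B(3s)$. We may thus restrict \eqref{e.h} to stopping times no later than this exit, whose means are at most $C/\Psi(\sqrt a)$. Using the same stopping time at two nearby starting points gives the Lipschitz bound, because $|\nabla f|\le C\sqrt a$ on $B(4s)$. The choice $\xi=0$, $\tau=T_{c\sqrt a}$, with $c$ small, gives the lower bound on $\max h$.

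(ii) The restricted problem has a bounded running reward, a lifetime with bounded mean, and a continuous value. Hence the first entry time into $\{h=0\}$ is optimal \cite[Section 2]{PS}. Waiting until $\tau$ and then stopping optimally proves \eqref{e.dpp} for $h_1=h$ and $h_2=a-f$. Equality holds if $\tau$ does not exceed the entry time. The observation now gives the claim.

(iii) As a function of $a>0$, $\max h$ is finite and convex, hence continuous. By (i), it tends to zero as $a\to0$. By \eqref{e.a}, $\max h\le k$ holds if and only if $a\le a(k)$.
\end{proof}

Parts (i) and (iii) imply that, as $k\to0$,
\begin{equation}\label{e.order}
\epsilon^2\asymp k\Psi(\epsilon),\qquad a(k)\to0,\qquad k/a(k)\to0 .
\end{equation}
The function $a$ is concave and nondecreasing, so $a(sk)/a(k)$ lies between $1$ and $s$. Put $F^\lambda(z)=v_0z^{1-\gamma}a(\lambda/z)$. Then
\begin{equation}\label{e.F}
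\min\{s^{-\gamma},s^{1-\gamma}\}\le F^\lambda(sz)/F^\lambda(z)\le\max\{s^{-\gamma},s^{1-\gamma}\},\qquad s,z>0 .
\end{equation}
Since $\rho(-\gamma)$ and $\rho(1-\gamma)$ are positive, it follows that $\ell^\lambda(z)\asymp z^{1-\gamma}a(\lambda/z)$.

From now on we describe a rule in the coordinate $\xi$, by a region $D_k$ and a point $\hat\xi_k$.

\begin{definition}\label{d.eff}
A rule is \emph{$\delta$-efficient} if there is a constant $C$ such that, for all small $k$, we have $D_k\subset B(C\epsilon)$ and there is $\phi\in C_b^2$ with $|\phi|\le Ck$, $|\nabla\phi|\le Ck/\epsilon$, and
$$\phi(\hat\xi_k)\ge k,\qquad\phi\le0\ \text{ outside }D_k,\qquad\Lc\phi\ge f-(1+\delta)a(k)\ \text{ on }D_k .$$
\end{definition}

\begin{lemma}\label{l.test}
For each $\delta>0$ there is a $\delta$-efficient rule. Moreover, for all small $k$ there is $\phi\in C_c^\infty(B(C\epsilon))$ with
\begin{equation}\label{e.test}
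0\le\phi\le k,\qquad|\nabla\phi|\le C_\delta k/\epsilon,\qquad|\Lc\phi|\le C_\delta a(k),\qquad\Lc\phi\le f-(1-\delta)a(k).
\end{equation}
\end{lemma}

\begin{proof}
Take $h$ from \eqref{e.h} with $a=a(k)$. By \eqref{e.order}, its Lipschitz constant is at most $C_1k/\epsilon$. For small $\delta_1>0$, the function $\phi=h*\eta_{\delta_1\epsilon}$ satisfies \eqref{e.test}, by Lemma \ref{l.stop} and \eqref{e.four}. Also, $|\phi-h|\le C_1\delta_1k$.

Let $\hat\xi_k$ maximize $h$, and let $D_k=\{h>2C_1\delta_1k\}$. On $D_k$, equality holds in Lemma \ref{l.stop}(ii), so $\Lc\phi\ge f-a(k)$ there. As $f\le Ca(k)$ on $D_k$, the function $(\phi-3C_1\delta_1k)/(1-4C_1\delta_1)$ shows that the rule is $C\delta_1$-efficient. To make the rule Borel, round $k$ up to the grid $e^{\delta_1\mathbb Z}$. This changes $a(k)$ by a factor of at most $e^{\delta_1}$.
\end{proof}

\subsection{Lower Bound for the Loss}

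\begin{lemma}\label{l.local}
Let $\delta\in(0,1/3)$, and let $k$ be small enough, depending on $\delta$. Consider an admissible policy and bounded stopping times $\theta_1\le\theta_2$ such that $Z$ is bounded away from zero on $[\theta_1,\theta_2)$. If $\#$ is the number of trades in $(\theta_1,\theta_2)$, then
$$\E\Big[\int_{\theta_1}^{\theta_2}\big(R_t-(1-3\delta)a(k)\big)dt+k\,\#\ \Big|\ \Fc_{\theta_1}\Big]\ge-k .$$
\end{lemma}

\begin{proof}
Take $\phi$ as in \eqref{e.test}. Define $\Phi(X,Y)=\phi(\xi)$ on $\Oc$, and $\Phi=0$ elsewhere. This function is smooth away from the origin. By \eqref{e.xi}, its drift between trades is $\Lc\phi+\upsilon_t\cdot\nabla\phi$ on $\Oc$ and zero elsewhere. We claim that this drift is at most
\begin{equation}\label{e.bound}
(1+\delta)R_t-(1-2\delta)a(k).
\end{equation}

By \eqref{e.chart}, we can choose $\delta_1$ such that $f\le(1+\delta)G$ for $|\xi|<\delta_1$. Outside this set of positions, $G$ is bounded below by a positive constant, while the drift is at most $C_\delta a(k)$. So the claim holds there for small $k$. Inside the set, we use that $|\xi|\le C\epsilon$ on the support of $\phi$, and that $k/\epsilon\to0$:
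$$|\upsilon_t\cdot\nabla\phi|\le C_\delta\frac k\epsilon\Big|\frac{c_t}{Z_t}-c_m\Big|+C_\delta k\le H(c_t/Z_t)+C_\delta\Big(\frac{k^2}{\epsilon^2}+k\Big)\le H(c_t/Z_t)+\delta a(k).$$
The last step follows from \eqref{e.order}. Together with \eqref{e.test}, this proves the claim.

Now $0\le\Phi\le k$, so each trade raises $\Phi$ by at most $k$. Apply It\^o's formula from $\theta_1$ to $\theta_2$, leaving out a possible trade at $\theta_2$. Localize, use monotone convergence, and divide by $1+\delta$.
\end{proof}

\begin{proposition}\label{p.low}
For any admissible policies, $\liminf_{\lambda\to0}(v(z)-J)/\ell^\lambda(z)\ge1$.
\end{proposition}

\begin{proof}
We may pass to a subsequence on which the ratio is bounded. Then $J\to v(z)$. By Lemma \ref{l.dual}, $Z/Z^m\to1$ uniformly on compact time intervals, in probability.

Fix a small $\delta>0$ and an integer $n$. Let $t_0=0$, and let $t_{j+1}$ be the first time at which $\log Z^m$ has moved by more than $\delta$ since $t_j$, capped at $t_j+\delta$. Put
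$$\bar\theta_n=t_n\wedge\inf\{t:|\log(Z^m_t/z)|>n\},\qquad\theta=\bar\theta_n\wedge\inf\{t:|Z_t/Z_t^m-1|>\delta\}.$$
Then $\bar\theta_n\uparrow\infty$ as $n\to\infty$, and $\P(\theta<\bar\theta_n)\to0$ as $\lambda\to0$.

For $j<n$, let $I_j=[t_j\wedge\theta,t_{j+1}\wedge\theta)$. On $\{t_j<\theta\}$, put $w_j=e^{-\beta t_j}v_0(Z^m_{t_j})^{1-\gamma}$, and let $k_j$ be $\lambda/Z^m_{t_j}$ rounded up to the grid $\lambda e^{\delta\mathbb Z}$. These variables are $\Fc_{t_j}$-measurable, and $k_j$ takes finitely many values. For $t\in I_j$ and small $\lambda$, the quantities
$$e^{-\beta t}v_0Z_t^{1-\gamma},\qquad e^{-\beta t}\big(v(Z_t+\lambda)-v(Z_t)\big),\qquad e^{-\beta t}F^\lambda(Z^m_t)$$
equal $w_j$, $w_jk_j$, and $w_ja(k_j)$, respectively, up to factors $1+O(\delta)$ that are uniform in $n$. Apply Lemma \ref{l.regret}, and then Lemma \ref{l.local} on each $I_j$. This gives
\begin{equation}\label{e.low}
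v(z)-J\ge(1-C\delta)\,\E\int_0^\theta e^{-\beta t}F^\lambda(Z^m_t)dt-C_{n,\delta}\lambda .
\end{equation}
By \eqref{e.F}, $e^{-\beta t}F^\lambda(Z^m_t)/a(\lambda)$ has a $dt\otimes\P$-integrable bound that does not depend on $\lambda$. Also, $\lambda=o(a(\lambda))$. Divide by $\ell^\lambda(z)$, and let $\lambda\to0$, $n\to\infty$, and $\delta\to0$, in this order.
\end{proof}

\subsection{Upper Bound for the Loss}

\begin{proposition}\label{p.up}
For a $\delta$-efficient rule and any sufficiently small threshold $k_0$, the associated policy is admissible for small $\lambda$, and $\limsup_{\lambda\to0}(v(z)-J)/\ell^\lambda(z)\le1+\delta$. A rule that is $\delta$-efficient for every $\delta>0$ is optimal at the leading order.
\end{proposition}

\begin{proof}
Constants may depend on the rule. In Steps 3 and 4, they may also depend on $k_0$ and $z$.

\emph{Step 1: One cycle.} Consider a cycle that starts at time zero with $k=\lambda/Z_0\le k_0$, and let $\tau\le1$ be its length. For $t<\tau$ we have $|\xi_t|\le C\epsilon$. Hence $|\upsilon_t|\le C\epsilon$, $X_t/Z_t=\pi_m^0(1+O(\epsilon))$, and $\log|X|$ has a bounded derivative. Therefore
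\begin{equation}\label{e.cyc}
|\log(Z_t/Z_0)|\le C(\epsilon+t),\qquad t<\tau .
\end{equation}
By \eqref{e.jump}, wealth stays above $Z_0/C$ until the next fee is paid, even after a jump at $\tau$. For small $k_0$, this exceeds $2\lambda$, so the policy is solvent.

Before $\tau$, the process $L$ stays in $B(C\epsilon)$. The Markov property and \eqref{e.pru} give
$$\E[(\tau-t)_+\,|\,\Fc_t]\le C\,1_{\{\tau>t\}}/\Psi(\epsilon).$$
Integrating in $t$ yields $\E\tau^2\le C\,\E\tau/\Psi(\epsilon)=o(\E\tau)$ as $k\to0$.

Apply Dynkin's formula to the function $\phi$ from Definition \ref{d.eff}. Its value at the end of the cycle, before the trade, is at most $Ck1_{\{\tau=1\}}\le Ck\tau$. Thus
$$Ck\,\E\tau\ge k+\E\int_0^\tau\big(f(\xi_t)-(1+\delta)a(k)-Ck\big)dt .$$
By \eqref{e.chart} and \eqref{e.order}, this implies
\begin{equation}\label{e.cost}
k+\E\int_0^\tau G(\pi_t)dt\le(1+\delta+o(1))\,a(k)\,\E\tau .
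\end{equation}
In particular, $\E\tau\asymp k/a(k)$.

The fee at the start of the cycle lowers $v$ by at most $v_0Z_0^{1-\gamma}k$. During the cycle, $H=0$ and $G\le Ca(k)$. By \eqref{e.cyc}, \eqref{e.F}, and $\E\tau^2=o(\E\tau)$, we may replace $e^{-\beta t}Z_t^{1-\gamma}$ and $e^{-\beta t}F^\lambda(Z_t)$ by their initial values, at a cost of $o(F^\lambda(Z_0)\E\tau)$. So \eqref{e.drift} and \eqref{e.cost} give
\begin{equation}\label{e.onecycle}
\begin{split}
v(Z_0+\lambda)-\E\Big[\int_0^\tau e^{-\beta t}U(c_t)dt&+e^{-\beta\tau}v(Z_\tau+\lambda)\Big]\\
&\le(1+\omega(k))\,\E\int_0^\tau e^{-\beta t}F^\lambda(Z_t)dt .
\end{split}
\end{equation}
Here $\omega$ is bounded on $(0,k_0]$ and $\limsup_{k\to0}\omega(k)\le\delta$. The local martingales in this step and the next are martingales, by \eqref{e.cyc} and \eqref{e.jump}. If the rule is efficient for every $\delta$, we choose $k_0$ using $\delta=1$, and can then take $\omega(k)\to0$.

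\emph{Step 2: Moments.} Let $b\in\{b_-,b_+\}$. During the cycle, $e^{-\beta t}Z_t^b$ has drift $-\rho(b,\pi_t)e^{-\beta t}Z_t^b$, and $\rho(b,\pi_t)\ge\frac34\rho(b)$ for small $k_0$. By \eqref{e.cost} and \eqref{e.cyc},
$$|Z_0^b-(Z_0+\lambda)^b|\le CkZ_0^b\le Ca(k)\,\E\int_0^\tau e^{-\beta t}Z_t^bdt .$$
Choose $k_0$ such that $Ca(k_0)\le\rho(b)/4$. Let $\theta\le\infty$ be the liquidation time, and let $\theta_n$ be the time of the $n$th trade, or $\theta$ if that comes first. Summing over cycles, with the strong Markov property, gives
\begin{equation}\label{e.mom}
\E\big[e^{-\beta\theta_n}(Z_{\theta_n}+\lambda)^b\big]+\frac{\rho(b)}2\,\E\int_0^{\theta_n}e^{-\beta t}Z_t^bdt\le z^b .
\end{equation}
The process \eqref{e.budget}, stopped at $\theta_n$, is a supermartingale. Hence $\sum_nQ_{\tau_n}$ has finite mean, where $Q_t=e^{-\beta t}v'(Z_t^m)$. The trades therefore do not accumulate, and the policy is admissible.

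\emph{Step 3: Summation.} Both $|v(s)|$ and $|U(c_ms)|$ are $o(s^{b_-}+s^{b_+})$ as $s\to0$ and as $s\to\infty$. By \eqref{e.mom}, the utility up to $\theta$ is thus integrable, and
$$\E\big[e^{-\beta\theta_n}|v(Z_{\theta_n}+\lambda)|1_{\{\theta_n<\theta\}}\big]\to0 .$$
On $\{\theta<\infty\}$ we have $\lambda\le Z_\theta\le\lambda/k_0$. Consequently,
$$v(Z_\theta+\lambda)-U(rZ_\theta)/\beta\le C\lambda^{1-\gamma},$$
and \eqref{e.mom} with $b=b_-$ gives $\E e^{-\beta\theta}\le C\lambda^{\gamma}$. Summing \eqref{e.onecycle} over all cycles now yields
\begin{equation}\label{e.up}
v(z)-J\le\E\int_0^\theta e^{-\beta t}(1+\omega(k_t))F^\lambda(Z_t)dt+C\lambda ,
\end{equation}
where $k_t\le C\lambda/Z_t$ is the relative fee at the last trade.

\emph{Step 4: The limit.} By \eqref{e.F} and \eqref{e.mom}, the right-hand side of \eqref{e.up} is $O(a(\lambda))$. So Lemma \ref{l.dual} applies, and $Z_t/Z^m_t\to1$ in probability.

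The same two estimates show that the times with $Z_t\notin[1/K,K]$ contribute at most $o_K(1)a(\lambda)$, where $o_K(1)\to0$ as $K\to\infty$, uniformly in $\lambda$. At the other times, $k_t\le CK\lambda$ and $F^\lambda(Z_t)/a(\lambda)$ is bounded. By \eqref{e.F} and bounded convergence,
$$\frac1{a(\lambda)}\,\E\int_0^\theta e^{-\beta t}\big(F^\lambda(Z_t)-F^\lambda(Z^m_t)\big)_+1_{\{1/K\le Z_t\le K\}}dt\to0 .$$
Divide \eqref{e.up} by $\ell^\lambda(z)$, and let $\lambda\to0$ and then $K\to\infty$.
\end{proof}

\subsection{Proof of the Main Results}

\begin{proof}[Proof of Theorems \ref{t.main} and \ref{t.policy}]
The expansion and the policies follow from Lemma \ref{l.test} and Propositions \ref{p.low} and \ref{p.up}. Since $\Psi$ is nonincreasing, \eqref{e.order} implies $a(k)\asymp s^2$ for the solution of $s^2=k\Psi(s)$. By the L\'evy--Khintchine formula, $s^2\psi(\zeta/s)\to\frac12|\sigma^\top A\zeta|^2$ locally uniformly as $s\to0$. Thus $s^4/k=s^2\Psi(s)$ has a finite limit, which is zero exactly if $\sigma=0$.
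\end{proof}

It remains to connect the explicit correctors with $a(k)$.

\begin{lemma}\label{l.scal}
Suppose \eqref{e.scal} holds, and let $(h_0,a_0,\hat\xi)$ be a corrector whose set $\Jc$ is convex and contains zero. Then $a(k)\sim a_0k^\vartheta$. The rule $\NT_k=\pi_m+k^{\vartheta/2}\Jc$, $\hat\pi_k=\pi_m+k^{\vartheta/2}\hat\xi$, is $\delta$-efficient for every $\delta>0$.
\end{lemma}

\begin{proof}
For $\phi_0\in C_c^\infty$, put $\phi_0^k(\xi)=k\phi_0(k^{-\vartheta/2}\xi)$. By \eqref{e.scal}, $s^\alpha|\psi(\zeta/s)|\le C(1+|\zeta|)^2$ for small $s$. Fourier inversion and dominated convergence give
\begin{equation}\label{e.gen}
k^{-\vartheta}(\Lc\phi_0^k)(k^{\vartheta/2}\xi)\to\Lc_0\phi_0(\xi)\quad\text{uniformly in }\xi .
\end{equation}
For $\phi_0=h_0*\eta_s$, we obtain $0\le\phi_0^k\le k$ and $\Lc\phi_0^k\le f-(a_0-Cs^2-o(1))k^\vartheta$. Dynkin's formula in \eqref{e.a} shows that $\liminf a(k)/k^\vartheta\ge a_0$.

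For the converse, fix $\delta_1>0$. Let $l=1+2\delta_1$ and $h_1=l^{2+\alpha}h_0(\cdot/l)$, so that $\Lc_0h_1=f-l^2a_0$ on $l\Jc$. For small $s\le\delta_1$, the function $\phi_1=h_1*\eta_s$ then satisfies
$$\Lc_0\phi_1\ge f-l^2a_0\quad\text{on }(1+\delta_1)\Jc .$$
As $\delta_1\to0$, $\phi_1\to h_0$ uniformly. So there is $\delta_2$, tending to zero with $\delta_1$, such that $\phi_1\le\delta_2$ outside $(1-\delta_1)\Jc$ and $\phi_1\ge1-\delta_2$ near $\hat\xi$.

By \eqref{e.chart}, the set $k^{-\vartheta/2}D_k$ lies between $(1-\delta_1)\Jc$ and $(1+\delta_1)\Jc$ for small $k$, and $k^{-\vartheta/2}\hat\xi_k\to\hat\xi$. Given $\delta$, choose $\delta_1$ small. By \eqref{e.gen}, the function $(\phi_1^k-\delta_2k)/(1-2\delta_2)$ then satisfies Definition \ref{d.eff} with $a_0k^\vartheta$ in place of $a(k)$. Dynkin's formula, up to the exit of $\hat\xi_k+L$ from $D_k$, gives $a(k)\le(1+\delta)a_0k^\vartheta$. Both assertions follow.
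\end{proof}

\begin{proof}[Proof of Theorem \ref{t.ell}(i),(ii) and Theorem \ref{t.line}]
Apply Lemma \ref{l.scal} to the correctors from Propositions \ref{p.ell} and \ref{p.line}. Proposition \ref{p.up} shows that the rules are optimal at the leading order. By \eqref{e.F} and dominated convergence,
$$\lambda^{-\vartheta}\ell^\lambda(z)\to a_0v_0\,\E\int_0^\infty e^{-\beta t}(Z^m_t)^{1-\gamma-\vartheta}dt=\frac{a_0v_0z^{1-\gamma-\vartheta}}{\rho(1-\gamma-\vartheta)} .$$
Theorem \ref{t.main} now gives \eqref{e.exp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.ell}(iii)]
We may assume $\kappa<1$. Call the times and trades in the statement \emph{bad}. We repeat the proof of Proposition \ref{p.low} with the test function $\phi=(h_0*\eta_s)^k$, where $s$ is small relative to $\delta$, and $\delta$ is small relative to $\kappa$. By \eqref{e.gap}, Jensen's inequality, and \eqref{e.gen}, this function satisfies \eqref{e.test} and the stronger bound
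$$\Lc\phi\le f-(1-\delta)a(k)-a_0\big(|\xi|_M^2-k^\vartheta\big)_+ .$$

On $I_j$, we have $\Delta=(1+O(\delta))k_j^{-\vartheta/2}|\xi|_M$ whenever $|\xi|<\delta_1$, if $\delta_1$ in Lemma \ref{l.local} is chosen small enough. At all other positions, $\Phi=0$ and $G$ is bounded below. Hence there is $\kappa'>0$, independent of $\delta$ and $n$, such that the following hold for small $\lambda$.
\begin{itemize}
\item At a bad time, the drift bound \eqref{e.bound} improves by $\kappa'a(k_j)$.
\item A bad trade raises $\Phi$ by at most $(1-\kappa')k_j$. Indeed, either $\Phi\ge\kappa'k_j$ before it, or $\Phi\le(1-\kappa')k_j$ after it.
\end{itemize}
Let $b_j$ be the amount of bad time in $I_j$, and let $\#_j$ be the number of bad trades in its interior. The right-hand side of \eqref{e.low} can then be increased by
$$\frac{\kappa'}2\,\E\sum_{j<n}w_j\big(a(k_j)b_j+k_j\#_j\big).$$
By assumption, $v(z)-J\sim\ell^\lambda(z)$. So this term, divided by $a(\lambda)$, vanishes as $\lambda\to0$, $n\to\infty$, and $\delta\to0$.

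Consider the event where $\theta>T$ and $|\log(Z^m/z)|\le K$ on $[0,T]$. On it, $w_ja(k_j)\ge c\,a(\lambda)$ and $w_jk_j\ge c\lambda$ for all $t_j\le T$, where $c>0$ depends on $T$ and $K$ but not on $n$ or $\delta$. This event has probability close to one for large $K$ and $n$ and small $\lambda$. At most $n+1$ trades occur at endpoints of the intervals $I_j$. Since $\lambda/a(\lambda)\asymp\lambda^{1-\vartheta}$, Markov's inequality completes the proof.
\end{proof}

\appendix
\section{Comparison with the Frictionless Optimizer}\label{app}

Let $Q_t=e^{-\beta t}v'(Z^m_t)$. Since $\rho(-\gamma)=r$ and $\nabla g(\pi_m)=0$, It\^o's formula shows that $QS^0,\ldots,QS^d$ are local martingales. The numbers of shares held have finite variation. Integration by parts therefore shows that, for every admissible policy,
\begin{equation}\label{e.budget}
Q_tZ_t+\int_0^tQ_sc_sds+\lambda\sum_{\tau_n\le t}Q_{\tau_n}
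\end{equation}
is a nonnegative local martingale starting at $zv'(z)$. Hence it is a supermartingale.

\begin{lemma}\label{l.dual}
For an admissible policy with $J>-\infty$ and a bounded stopping time $\theta$,
\begin{equation}\label{e.dual}
J\le\E\Big[\int_0^\theta e^{-\beta t}U(c_t)dt+e^{-\beta\theta}v(Z_\theta)\Big]\le v(z)-\E\big[e^{-\beta\theta}v_0(Z^m_\theta)^{1-\gamma}\mathcal B(Z_\theta/Z^m_\theta)\big],
\end{equation}
where $\mathcal B(s)=U(1)+s-1-U(s)\ge0$. If $J\to v(z)$ along a sequence of admissible policies, then $\sup_{t\le T}|Z_t/Z^m_t-1|\to0$ in probability for each $T$.
\end{lemma}

\begin{proof}
On $\{Z_\theta>0\}$, let $\hat c_t=c_mZ^m_tZ_\theta/Z^m_\theta$ for $t\ge\theta$. By \eqref{e.budget} and $\rho(1-\gamma)=c_m$,
$$\E\Big[\int_\theta^\infty Q_tc_tdt\,\Big|\,\Fc_\theta\Big]\le Q_\theta Z_\theta=\E\Big[\int_\theta^\infty Q_t\hat c_tdt\,\Big|\,\Fc_\theta\Big].$$
Moreover, $e^{-\beta t}U'(\hat c_t)$ is an $\Fc_\theta$-measurable multiple of $Q_t$. The inequality $U(c)\le U(\hat c)+U'(\hat c)(c-\hat c)$ thus bounds the conditional utility after $\theta$ by $e^{-\beta\theta}v(Z_\theta)$. On $\{Z_\theta=0\}$ there is no further consumption, and the same bound holds with $v(0)=v(0+)$. This proves the first inequality.

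For the second, use the tangent inequality at $c_mZ^m_t$ on $[0,\theta]$, the identity
$$v(Z_\theta)=v(Z^m_\theta)+v'(Z^m_\theta)(Z_\theta-Z^m_\theta)-v_0(Z^m_\theta)^{1-\gamma}\mathcal B(Z_\theta/Z^m_\theta),$$
and the budget inequality $\E[\int_0^\theta Q_tc_tdt+Q_\theta Z_\theta]\le zv'(z)$, which is an equality for the frictionless optimizer.

Finally, take $\theta=\inf\{t:|Z_t/Z^m_t-1|>\delta\}\wedge(T+1)$. On $\{\theta\le T\}$, the term $\mathcal B$ is bounded below by a positive constant. So $J\to v(z)$ forces $\E[1_{\{\theta\le T\}}\inf_{t\le T}(Z^m_t)^{1-\gamma}]\to0$, and hence $\P(\theta\le T)\to0$.
\end{proof}

\begin{lemma}\label{l.regret}
In the setting of \eqref{e.dual}, suppose that $Z$ stays in a compact subset of $(0,\infty)$ on $[0,\theta)$. Then
$$v(z)-J\ge\E\Big[\int_0^\theta e^{-\beta t}v_0Z_t^{1-\gamma}R_t\,dt+\sum_{\tau_n<\theta}e^{-\beta\tau_n}\big(v(Z_{\tau_n}+\lambda)-v(Z_{\tau_n})\big)\Big].$$
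\end{lemma}

\begin{proof}
All terms on the right are nonnegative. By monotone convergence, we may therefore assume that $Y$, cumulative consumption, and the number of trades are bounded before $\theta$.

Apply It\^o's formula to $e^{-\beta t}v(Z_t)$ on $[0,\theta)$, and add the jump at $\theta$. The integrals against the martingale parts of the returns have bounded integrands, and hence mean zero. Each price jump $u$ contributes the further term
$$e^{-\beta t}v_0Z_{t-}^{1-\gamma}\big(U(1+\pi_{t-}\cdot u)-U(1)-\pi_{t-}\cdot u\big)\in[-\infty,0].$$
These terms have one sign, so the compensation formula applies to their sum. In expectation we obtain the drift \eqref{e.drift} and the decrease of $v$ at each trade. The first inequality in \eqref{e.dual} completes the proof.
\end{proof}

\end{document}
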